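# A SHORT CONVERGENCE PROOF FOR DISTRIBUTED METHODS FOR NONMONOTONE VARIATIONAL INEQUALITIES OVER COMMON FIXED POINT SETS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Iiduka (2014) proposed an incremental and a broadcast algorithm for the variational inequality associated with a sum of smooth, possibly nonconvex functions over the common fixed points of finitely many firmly nonexpansive mappings of $\mathbb{R}^N$. Assuming bounded constraint sets with a common point, summable step sizes $\lambda_n$, and standard conditions on the other parameters, he proved that the iterates converge to a common fixed point. This point solves the variational inequality if $\|x_{n+1}-x_n\|=o(\lambda_n)$. We give one short, self-contained proof of all the assertions of both theorems. It uses a single inequality and an accumulation point that is passed from each user to the next. The proof needs only nonexpansive mappings, makes no separate boundedness assumption on the gradients, and requires the $o(\lambda_n)$ condition only along a subsequence.

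**Key words:** *nonmonotone variational inequality, nonexpansive mapping, common fixed point, incremental method, broadcast method, quasi-Fejér sequence*

**Mathematics Subject Classification:** *47H09, 65K05, 90C26*

## 1 Introduction

### 1.1 Background

Suppose that each user of a network holds a private objective function and a private convex constraint set. Even when it is hard to project onto such a set, it can often be written as the fixed point set of an inexpensive nonexpansive mapping. Stationarity of the total objective is then a variational inequality over a common fixed point set. If the objectives are nonconvex, the operator in this inequality need not be monotone.

Reference [8] treated the problem with one mapping by a centralized algorithm, and [7] studied a monotone version with a strongly nonexpansive mapping. Distributed algorithms for convex objectives were given in [9]. For nonconvex objectives, Iiduka [10] introduced an incremental algorithm, in the tradition of [12], and a broadcast algorithm. Both use conjugate gradient directions as in [11]. His convergence results [10, Theorems 2.3 and 3.2] are the subject of this paper.

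The proof of the incremental theorem in [10] first shows that the auxiliary sequences approach one another. It applies firm nonexpansivity to the users' mappings and then to the projections, and it derives seven limit relations [10, (2.6)–(2.12)]. Convergence is then deduced with Opial's condition, and a further estimate identifies the limit as a solution. The broadcast theorem is proved by a second series of estimates.

We know of no other proof of these theorems, but general theory offers another route to their feasibility assertions. One can regard the gradient terms as summable errors and apply results on inexact iterations of averaged mappings [5, Proposition 3.4 and Theorem 3.5]. Those results require a separate verification that accumulation points are feasible. Alternatively, one can combine the regularity theory for products and convex combinations [3, Sections 5 and 6] with perturbation resilience [1, Section 4]. Both routes rely on a calculus of composite mappings, and both leave the variational inequality to an additional argument.

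### 1.2 Main problem

Let $\mathbb{N}:=\{0,1,\dots\}$, and let $I:=\{1,\dots,K\}$ be the set of users. We write $\mathrm{Fix}(T)$ for the fixed point set of $T$ and $P_X$ for the metric projection onto a nonempty closed convex set $X$.

**Assumption 1.1.** The following hold for every $i\in I$.

(A1) $X^{(i)}\subset\mathbb{R}^N$ is nonempty, compact, and convex.

(A2) $T^{(i)}\colon\mathbb{R}^N\to\mathbb{R}^N$ is nonexpansive, i.e., $\|T^{(i)}(x)-T^{(i)}(y)\|\le\|x-y\|$ for all $x,y$. Moreover, $\mathrm{Fix}(T^{(i)})\subset X^{(i)}$ and $C:=\bigcap_{j\in I}\mathrm{Fix}(T^{(j)})\neq\emptyset$.

(A3) $f^{(i)}\in C^1(\mathbb{R}^N)$.

Reference [10] requires $T^{(i)}$ to be firmly nonexpansive, i.e., $\|T^{(i)}(x)-T^{(i)}(y)\|^2\le\langle x-y,T^{(i)}(x)-T^{(i)}(y)\rangle$. By the Cauchy–Schwarz inequality, Assumption 1.1 includes that case.

**Problem 1.1.** With $f:=\sum_{i\in I}f^{(i)}$, find $x^\star\in C$ such that
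$$\langle z-x^\star,\nabla f(x^\star)\rangle\ge0\quad(z\in C).$$

### 1.3 Objective and contributions of the paper

Our objective is to prove both theorems of [10] in full by one elementary argument. Three observations shorten the proof.

1. **No estimate of how far the projections move the iterates is needed.** A subsequential limit of the points received by user $i$ turns out to be fixed by $T^{(i)}$. It therefore lies in $X^{(i)}$, and user $i$ passes it on unchanged.
2. **Convergence can be proved first.** It needs only one preliminary limit relation. The other limit relations in the theorems then follow by continuity.
3. **One inequality is enough.** If its error term is kept explicit, the inequality that proves convergence also proves the variational inequality, for both algorithms.

Apart from elementary facts about sequences in $\mathbb{R}^N$, we use only the nonexpansivity of metric projections and the identity
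$$\|\alpha a+(1-\alpha)b\|^2=\alpha\|a\|^2+(1-\alpha)\|b\|^2-\alpha(1-\alpha)\|a-b\|^2,\tag{1.1}$$
which is checked by expansion [2, Corollary 2.14].

The individual tools are known. The use of (1.1) is standard for Krasnosel'skiĭ–Mann iterations, and the treatment of summable errors is the usual quasi-Fejér argument [4, 5]. Testing an accumulation point against successive mappings is a classical idea, used for paracontractions in [6]. The bound on the search directions and the final division by $\lambda_n$ follow [10]. Our contribution is the way these tools are combined, and every step is proved below.

Section 2 treats the incremental algorithm and contains the main argument. Section 3 applies it to the broadcast algorithm. Section 4 gives two examples concerning the hypotheses, and Section 5 is a summary.

## 2 Incremental Method and Its Convergence Analysis

**Algorithm 2.1** (Incremental algorithm [10, Algorithm 2.1]).

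Step 0. Choose $x_0\in\mathbb{R}^N$ and $x_{-1}^{(i)}\in\mathbb{R}^N$ $(i\in I)$. Set $d_{-1}^{(i)}:=-\nabla f^{(i)}(x_{-1}^{(i)})$ and $n:=0$.

Step 1. Set $x_n^{(0)}:=x_n$. For $i=1,\dots,K$ in turn, compute
$$\begin{cases}
d_n^{(i)}:=-\nabla f^{(i)}\big(x_n^{(i-1)}\big)+\beta_nd_{n-1}^{(i)},\\
y_n^{(i)}:=T^{(i)}\big(x_n^{(i-1)}+\lambda_nd_n^{(i)}\big),\\
x_n^{(i)}:=P_{X^{(i)}}\big(\alpha_nx_n^{(i-1)}+(1-\alpha_n)y_n^{(i)}\big).
\end{cases}$$

Step 2. Set $x_{n+1}:=x_n^{(K)}$, increase $n$ by one, and return to Step 1.

The conditions on the parameters are those of [10].

**Assumption 2.1.** We have $\alpha_n,\beta_n\in[0,1]$ and $\lambda_n\in(0,1]$ for all $n$, and
$$\text{(C1) }0<\liminf_{n\to\infty}\alpha_n\le\limsup_{n\to\infty}\alpha_n<1,\qquad\text{(C2) }\sum_{n=0}^\infty\lambda_n<\infty,\qquad\text{(C3) }\beta_n\to0.$$

**Theorem 2.2.** *Under Assumptions 1.1 and 2.1, the following hold for Algorithm 2.1.*

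(a) *Each $(x_n^{(i)})_{n\in\mathbb{N}}$ $(i\in I)$ is bounded, and $(\|x_n-z\|)_{n\in\mathbb{N}}$ converges for every $z\in C$.*

(b) *For every $i\in I$, the quantities $\|x_n-x_n^{(i-1)}\|$, $\|x_{n+1}-x_n\|$, and $\|x_n-T^{(i)}(x_n)\|$ tend to $0$.*

(c) *The sequences $(x_n)_{n\in\mathbb{N}}$ and $(x_n^{(i)})_{n\in\mathbb{N}}$ $(i\in I)$ converge to the same point $x^\star\in C$.*

(d) *If $\liminf_{n\to\infty}\|x_{n+1}-x_n\|/\lambda_n=0$, and in particular if $\|x_{n+1}-x_n\|=o(\lambda_n)$, then $x^\star$ solves Problem 1.1.*

This statement contains [10, Theorem 2.3]. The boundedness of the gradients, imposed there as Assumption 2.2, is obtained in the proof.

### 2.1 Proof of Theorem 2.2

Denote the input and output of user $i$ by $u_n^{(i)}:=x_n^{(i-1)}$ and $v_n^{(i)}:=x_n^{(i)}$, so that
$$\begin{cases}
d_n^{(i)}=-\nabla f^{(i)}\big(u_n^{(i)}\big)+\beta_nd_{n-1}^{(i)},\\
y_n^{(i)}=T^{(i)}\big(u_n^{(i)}+\lambda_nd_n^{(i)}\big),\\
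v_n^{(i)}=P_{X^{(i)}}\big(\alpha_nu_n^{(i)}+(1-\alpha_n)y_n^{(i)}\big).
\end{cases}\tag{2.1}$$
So that the proof also covers Section 3, we use only (2.1) and the following properties of the algorithm.

(P1) The sequences $(x_n)$, $(u_n^{(i)})$, and $(v_n^{(i)})$ $(i\in I)$ are bounded.

(P2) For each $i\in I$, the sequence $(u_n^{(i)})$ equals $(x_n)$, or else $i\ge2$ and it equals $(v_n^{(i-1)})$.

(P3) There is $c>0$ such that, for all $n\in\mathbb{N}$ and $z\in C$,
$$\|x_{n+1}-z\|^2-\|x_n-z\|^2\le c\sum_{i\in I}\Big(\|v_n^{(i)}-z\|^2-\|u_n^{(i)}-z\|^2\Big).$$

Here (P1) holds because $x_n^{(i)}\in X^{(i)}$, and (P2) holds by definition. The sum in (P3) telescopes, so we can take $c=1$.

**The basic inequality.** Let $z\in C$, and omit the indices $n$ and $i$ for a moment. The mappings $P_{X^{(i)}}$ and $T^{(i)}$ are nonexpansive and fix $z$. Hence, by (1.1),
$$\begin{aligned}
\|v-z\|^2&\le\alpha\|u-z\|^2+(1-\alpha)\|y-z\|^2-\alpha(1-\alpha)\|u-y\|^2,\\
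\|y-z\|^2&\le\|u+\lambda d-z\|^2=\|u-z\|^2+\lambda\langle d,\,2(u-z)+\lambda d\rangle.
\end{aligned}$$
Substituting the second line into the first and applying (P3), we obtain
$$\|x_{n+1}-z\|^2+r_n\le\|x_n-z\|^2+c(1-\alpha_n)\lambda_ne_n(z),\tag{2.2}$$
where
$$r_n:=c\,\alpha_n(1-\alpha_n)\sum_{i\in I}\|u_n^{(i)}-y_n^{(i)}\|^2,\qquad e_n(z):=\sum_{i\in I}\big\langle d_n^{(i)},\,2(u_n^{(i)}-z)+\lambda_nd_n^{(i)}\big\rangle.$$
We prove the four assertions in the order (a), (c), (b), (d).

**(a)** The boundedness assertion is part of (P1). By (P1) and (A3), there is $G<\infty$ with $\|\nabla f^{(i)}(u_n^{(i)})\|\le G$ for all $n$ and $i$. For large $n$ we have $\beta_n\le1/2$, and so
$$\|d_n^{(i)}\|\le G+\tfrac12\|d_{n-1}^{(i)}\|\le\max\big\{2G,\|d_{n-1}^{(i)}\|\big\}.$$
Thus each $(d_n^{(i)})$ is bounded, and $M:=c\sup_n|e_n(z)|$ is finite for any fixed $z\in C$. By (C2), the numbers
$$s_n:=\|x_n-z\|^2+M\sum_{k\ge n}\lambda_k\ge0$$
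are finite, and (2.2) gives $0\le r_n\le s_n-s_{n+1}$. Therefore $(s_n)$ converges and $r_n\to0$. Since the tails of $\sum_k\lambda_k$ vanish, $(\|x_n-z\|)$ converges. Moreover, $r_n\to0$ and (C1) give
$$u_n^{(i)}-y_n^{(i)}\to0\quad(i\in I).\tag{2.3}$$

**(c)** We claim that *if $x_n\to p$ along an infinite set $J\subset\mathbb{N}$, then, for every $i\in I$, we have $p\in\mathrm{Fix}(T^{(i)})$ and $u_n^{(i)},v_n^{(i)}\to p$ along $J$.*

We use induction on $i$, taking all limits along $J$. By (P2), and by the induction hypothesis when $i\ge2$, we have $u_n^{(i)}\to p$. Then $y_n^{(i)}\to p$ by (2.3). On the other hand, $\lambda_nd_n^{(i)}\to0$, so (2.1) and the continuity of $T^{(i)}$ give $y_n^{(i)}\to T^{(i)}(p)$. Hence $p\in\mathrm{Fix}(T^{(i)})\subset X^{(i)}$, and (2.1) gives $v_n^{(i)}\to P_{X^{(i)}}(p)=p$. This proves the claim.

The bounded sequence $(x_n)$ has an accumulation point $x^\star$, which lies in $C$ by the claim. By (a), $(\|x_n-x^\star\|)$ converges. It has a subsequence tending to $0$, so $x_n\to x^\star$. The claim with $J=\mathbb{N}$ now gives
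$$x_n\to x^\star,\qquad u_n^{(i)}\to x^\star,\qquad v_n^{(i)}\to x^\star\quad(i\in I).\tag{2.4}$$

**(b)** By (2.4) and the continuity of $T^{(i)}$, the points $x_n$, $x_{n+1}$, $u_n^{(i)}$, and $T^{(i)}(x_n)$ all tend to $x^\star$. Their differences therefore tend to $0$.

**(d)** Let $z\in C$. Since $(d_n^{(i)})$ is bounded and $\beta_n\to0$, (2.1), (2.4), and (A3) give $d_n^{(i)}\to-\nabla f^{(i)}(x^\star)$. Hence $e_n(z)\to2\langle z-x^\star,\nabla f(x^\star)\rangle$. For large $n$ we have $\alpha_n<1$, and (2.2) yields
$$e_n(z)\ge\frac{\|x_{n+1}-z\|^2-\|x_n-z\|^2}{c(1-\alpha_n)\lambda_n}=\left\langle\frac{x_{n+1}-x_n}{\lambda_n},\ \frac{x_{n+1}+x_n-2z}{c(1-\alpha_n)}\right\rangle.$$
In the last inner product, the first vector tends to $0$ along a subsequence, and the second is bounded by (P1) and (C1). Therefore $\langle z-x^\star,\nabla f(x^\star)\rangle\ge0$. $\square$

## 3 Broadcast Method and Its Convergence Analysis

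**Algorithm 3.1** (Broadcast algorithm [10, Algorithm 3.1]).

Step 0. Choose $x_0^{(i)}\in\mathbb{R}^N$ $(i\in I)$. Set $x_0:=\frac1K\sum_{i\in I}x_0^{(i)}$, $d_0^{(i)}:=-\nabla f^{(i)}(x_0)$, and $n:=0$.

Step 1. For all $i\in I$ in parallel, compute
$$y_n^{(i)}:=T^{(i)}\big(x_n+\lambda_nd_n^{(i)}\big),\qquad x_{n+1}^{(i)}:=P_{X^{(i)}}\big(\alpha_nx_n+(1-\alpha_n)y_n^{(i)}\big).$$

Step 2. Set
$$x_{n+1}:=\frac1K\sum_{i\in I}x_{n+1}^{(i)},\qquad d_{n+1}^{(i)}:=-\nabla f^{(i)}(x_{n+1})+\beta_{n+1}d_n^{(i)}\quad(i\in I).$$
Increase $n$ by one and return to Step 1.

**Theorem 3.1.** *Under Assumptions 1.1 and 2.1, the following hold for Algorithm 3.1.*

(a) *$(x_n)_{n\in\mathbb{N}}$ is bounded, and $(\|x_n-z\|)_{n\in\mathbb{N}}$ converges for every $z\in C$.*

(b) *$\|x_n-T^{(i)}(x_n)\|\to0$ for every $i\in I$.*

(c) *$(x_n)_{n\in\mathbb{N}}$ converges to a point $x^\star\in C$.*

(d) *If $\liminf_{n\to\infty}\|x_{n+1}-x_n\|/\lambda_n=0$, and in particular if $\|x_{n+1}-x_n\|=o(\lambda_n)$, then $x^\star$ solves Problem 1.1.*

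This statement contains [10, Theorem 3.2], and it does not assume the gradient bound [10, Assumption 3.1].

### 3.1 Proof of Theorem 3.1

Put $u_n^{(i)}:=x_n$, $v_n^{(i)}:=x_{n+1}^{(i)}$, and $d_{-1}^{(i)}:=0$. Then (2.1) and (P2) hold by definition. Property (P1) holds because $v_n^{(i)}\in X^{(i)}$ and $x_{n+1}$ is the mean of these points. The convexity of $\|\cdot\|^2$ gives
$$\|x_{n+1}-z\|^2\le\frac1K\sum_{i\in I}\|v_n^{(i)}-z\|^2,$$
which is (P3) with $c=1/K$. The argument in Subsection 2.1 used no other property of the algorithm, so it proves (a)–(d). $\square$

## 4 Examples

The following examples concern the hypotheses and are not needed for the proofs. In both, $N=K=1$, $X^{(1)}=[-1,1]$, and $\beta_n=0$, so the two algorithms coincide.

**Example 4.1** (The condition in (d) cannot be omitted). Let $T^{(1)}=P_{[-1,1]}$, $f(x)=x$, $\alpha_n=1/2$, and $x_0=0$. Take any positive step sizes with $\Lambda:=\sum_n\lambda_n\le1$. By induction, the projections never move their arguments and $x_n=-\frac12\sum_{k<n}\lambda_k$. The limit is $-\Lambda/2$, whereas the only solution of Problem 1.1 is $-1$. Here $|x_{n+1}-x_n|/\lambda_n=1/2$ for every $n$.

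**Example 4.2** (The hypotheses are strictly weaker than those of [10]). Let $T^{(1)}(x)=-x$, which is nonexpansive but not firmly nonexpansive. With $f=0$, $\alpha_n=3/4$, and $x_0=1$, we get $x_n=2^{-n}$. Take $\lambda_n=(n+1)^{-2}$ for even $n$ and $\lambda_n=2^{-n}$ for odd $n$. The ratio $|x_{n+1}-x_n|/\lambda_n$ tends to $0$ along the even indices and equals $1/2$ at the odd ones. Thus the condition in (d) holds, although $|x_{n+1}-x_n|$ is not $o(\lambda_n)$.

## 5 Conclusion

We proved both convergence theorems of [10] from the single inequality (2.2). Passing an accumulation point through the users replaces the estimates for the projections, and proving convergence first makes the remaining limit relations immediate. Under Assumptions 1.1 and 2.1, which require only nonexpansive mappings, both algorithms converge to a common fixed point. That point solves the variational inequality whenever $\|x_{n+1}-x_n\|/\lambda_n$ tends to zero along a subsequence.
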